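# Projection onto Path Laws: Sharp Rates for Generating Finite-State Processes from Irregular Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural jump ODE with output in the probability simplex forecasts a finite-state process from irregular observations, and Andersson (2024) proposed using such a model as a generator. We determine how accurately the law of the whole path can be recovered, either from $N$ irregularly observed paths or from any forecaster with excess loss $1/N$. We assume no Markov property, only moment bounds on the number of jumps. Under a bound on the $q$-th moment, the minimax Wasserstein error has exact order $(\log\log N/\log N)^{\min(q,2)}$. Bounds on all moments improve on the second-moment rate if and only if they satisfy Carleman's condition. For stretched-exponential tails beyond this threshold, we find the exact order of the logarithm of the error. One procedure attains all of these rates without knowing the moments: optimal projection onto the convex set of path laws. Feeding the forecaster its own samples does not attain the second-moment rate, even for a process with one jump.

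## 1. Introduction

If a model has learned to forecast a finite-state process from a few observations per path, how much does it know about the law of the entire path?

The question comes from Andersson (2024), who confines the output of the path-dependent neural jump ODE (PD-NJ-ODE) to a convex set. When the process lives on the vertices of a simplex, its conditional expectation is its conditional distribution, so the constrained output can be sampled. That thesis leaves the resulting generative model as future work.

The difficulty is that training paths are sparse. With Poisson observation times, even the most frequently observed of $N$ paths has only about $1/\varepsilon_N$ observations, where
$$\varepsilon_N:=\frac{\log\log N}{\log N}.$$
A generator that feeds its samples back into the model soon reaches histories about which the loss says nothing. We show that its error can be of order $\varepsilon_N$, however the time grid is chosen.

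The remedy is a stronger convex constraint. We project the forecaster as a whole onto the convex set of laws of actual paths. This is minimax optimal, with the following rates in terms of the number $J$ of jumps.

| Assumption | Minimax Wasserstein error |
|---|---|
| $\mathbb E J^q\le\Lambda$, with $0<q\le2$ | $\Theta(\varepsilon_N^{q})$ |
| $\lVert J\rVert_r\le B_r$ for all $r$, with $B_2<\infty$ and $\sum B_r^{-1/2}<\infty$ | $\Theta(\varepsilon_N^{2})$ |
| $\lVert J\rVert_r\le B_r$ for all $r$, with $\sum B_r^{-1/2}=\infty$ | $o(\varepsilon_N^{2})$ |
| $\lVert J\rVert_r\le\Lambda r^{1/\alpha}$, with $1/2<\alpha\le1$ | $\exp(-\Theta((\log N)^{1-1/(2\alpha)}))$ |
| $\lVert J\rVert_r\le\Lambda r^{1/\alpha}$, with $\alpha\ge1$ | $\exp(-\Theta((\log N)^{\alpha/(1+\alpha)}))$ |

The second row is a plateau. A tail as light as $\exp(-k^{0.49})$ is no more useful than a finite variance. Nothing similar happens for completely observed paths.

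Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 defines the projection and states the results. The upper and lower bounds are proved in Sections 5 and 6. Section 7 gives examples and an extension to jump processes in general convex sets, and Section 8 concludes.

## 2. Background

### 2.1 Neural Jump ODEs as Generative Models

The NJ-ODE of Herrera et al. (2021) and its path-dependent version (Krach et al., 2022) converge to the conditional expectation of a process given its past observations. Andersson (2024) preserves this convergence under a projection or softmax readout. Crowell et al. (2025) generate Itô processes from learned drift and diffusion coefficients and prove convergence in law. Finite-state models for irregular data usually assume a Markov or hidden Markov structure (Kalbfleisch and Lawless, 1985; Seifner and Sánchez, 2023).

### 2.2 Learning a Law from Few Points per Path

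The closest statistical work is that of Yang et al. (2013, 2015). They show that a distribution over a class of VC dimension $d$ is identified by $d$ labelled points per draw, and they bound the rate under a smoothness condition. This applies to binary paths with a bounded number of jumps. Our results concern an unbounded number. Tian et al. (2017) recover a distribution of coin biases from $m$ tosses per coin with error of order $1/m$. Huang et al. (2026) give Wasserstein rates for completely observed point processes. A qualitative precursor is Lenard (1973), who shows that correlation functions of limited growth determine a point process. We know of no earlier minimax rates for the problem studied here.

### 2.3 Polynomials and Search

Our proofs borrow from the theory of polynomial approximation of Boolean functions. The square-root phenomenon behind the exponent 2 appears in approximate inclusion–exclusion (Linial and Nisan, 1990). Its dual form, for distributions with equal low-order marginals, is developed by Bogdanov et al. (2016).

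Lemma 13 writes out the polynomials (Beals et al., 2001) underlying repeated exact quantum search (Brassard et al., 2002; de Wolf, 2008); see also Sherstov (2020). No quantum computation is needed to read it. Section 6.3 combines a signed measure on the squares, as in Špalek (2008), with a polynomial version of the infinite product of Ingham (1934). The decomposition over scales is in the spirit of Dudley (1969).

## 3. Technical Considerations

### 3.1 Paths and Observations

Let $A=\{1,\dots,V\}$ with $V\ge2$, and identify each state with a vertex of the simplex $\Delta^{V-1}$. Let $\mathcal X$ be the set of right-continuous step functions $x:[0,1)\to A$ with a finite number $J(x)$ of jumps. We equip it with the metric
$$d(x,z)=\operatorname{Leb}\{t:x_t\ne z_t\}.$$
We write $\mathbf 1$ for the path that stays in state 1. A *law* is a Borel probability measure on $\mathcal X$ under which $X_0=1$. The Wasserstein distance between laws is
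$$W(P,P')=\sup\{\mathbb E_PF-\mathbb E_{P'}F: F\text{ is 1-Lipschitz}\}\le1 .$$

A path is observed at the points $t_1<\dots<t_\nu$ of an independent Poisson process on $[0,1)$ with fixed rate $\lambda>0$. We denote the distribution of the *record* $(t_i,X_{t_i})_{i\le\nu}$ by $P^o$.

Throughout, $N$ is sufficiently large, and total variation is $\mathrm{TV}(\mu,\mu')=\sup_Z|\mu(Z)-\mu'(Z)|$. Positive constants $c,C$ may change from line to line. They may depend on $\lambda$ and on the moment bounds, but not on $V$.

### 3.2 Forecasters and the Objective Function

A *forecaster* $f$ is a measurable map from a finite history and a later time to $\Delta^{V-1}$. A PD-NJ-ODE with either constrained readout is an example. Write $f_i$ for its forecast just before $t_i$. Write $p_i$ for the optimal forecast, which is the conditional distribution of $X_{t_i}$ given the times and the earlier values. The *excess loss* is
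$$\mathcal E_P(f)=\mathbb E_P\Big[\frac1\nu\sum_{i=1}^\nu|f_i-p_i|_2^2\Big],$$
where an empty average is zero.

The training objective $\Psi$ of Andersson (2024, Equation 2) controls this quantity. If $f$ is computed by a model with output $Y$, and $\hat X$ is the conditional expectation process, then the triangle inequality and orthogonality give
$$\Psi(Y)\ge\mathbb E_P\Big[\frac1\nu\sum_i|X_{t_i}-f_i|_2^2\Big]=\Psi(\hat X)+\mathcal E_P(f).$$

Let $f^o$ be the distribution of the record obtained by drawing Poisson times and then sampling the values successively from $f$. It need not equal $P^o$ for any law $P$.

**Lemma 1** *For every forecaster $f$ and law $P$, we have $\mathrm{TV}(f^o,P^o)\le C\sqrt{V\mathcal E_P(f)}$. If $p$ is an optimal forecaster for $P$, then $\mathcal E_{P'}(p)\le4\,\mathrm{TV}(P^o,P'^o)$ for every law $P'$.*

**Proof** Coupling the values one at a time gives $\mathrm{TV}(f^o,P^o)\le\frac12\mathbb E_P\sum_i|f_i-p_i|_1$. By Cauchy–Schwarz this is at most $\frac12(V\,\mathbb E\nu^2\,\mathcal E_P(f))^{1/2}$.

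For the second claim, condition on the times. Let $\pi_i,\pi_i'$ be the distributions of the first $i$ values under $P,P'$, and let $p'$ be optimal for $P'$. Then
$$\mathbb E_{P'}|p_i-p_i'|_2^2\le\mathbb E_{P'}|p_i-p_i'|_1\le|\pi_{i-1}-\pi_{i-1}'|_1+|\pi_i-\pi_i'|_1\le2|\pi_\nu-\pi_\nu'|_1 .$$
Average over $i$ and over the times. ■

### 3.3 Minimax Risks and Moment Classes

For a class $\mathcal P$ of laws, define
$$R_N(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,W(\hat P,P),\qquad R_N^*(\mathcal P)=\inf_\Gamma\sup_{P\in\mathcal P}\ \sup_{f:\,\mathcal E_P(f)\le1/N}W(\Gamma(f),P).$$
Here $\hat P$ ranges over estimators based on $N$ independent records, and $\Gamma$ ranges over maps from forecasters to laws.

**Lemma 2** *If $P,P'\in\mathcal P$ and $\mathrm{TV}(P^o,P'^o)\le1/(4N)$, then both risks are at least $W(P,P')/4$.*

**Proof** The two distributions of $N$ records are within $1/4$ in total variation. By the triangle inequality for $W$, the two expected errors of any estimator sum to at least $\frac34W(P,P')$. For $R_N^*$, Lemma 1 provides one forecaster with excess loss at most $1/N$ under both laws. ■

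For a nondecreasing sequence $B=(B_r)_{r\ge1}$ in $(0,\infty]$, let
$$\mathcal P(B)=\{P:\mathbb E_PJ^r\le B_r^r\text{ for all integers }r\ge1\}.$$
We will use Carleman's theorem in the following form (Schmüdgen, 2017, Chapter 4).

**Theorem 3 (Carleman)** *Suppose a positive measure on $[0,\infty)$ has finite moments $(a_r)_{r\ge0}$ with $\sum_{r\ge1}a_r^{-1/(2r)}=\infty$. Then no other positive measure on $[0,\infty)$ has these moments.*

## 4. Optimal Projection onto Path Laws

### 4.1 Setting

For $j\ge0$, let $\mathcal Z_j$ be the following countable partition of the records. Two records are in the same class if they have the same length and values, and their $i$-th times lie in the same dyadic interval of length $2^{-j}$ for every $i$. For a signed measure $\mu$ on records, define the Hilbert norm
$$\|\mu\|^2=\sum_{j\ge0}2^{-j-1}\sum_{Z\in\mathcal Z_j}\mu(Z)^2 .$$
The set of all $P^o$ is convex. It consists of the mixtures of the record distributions of single paths, so paths play the role of vertices.

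**Definition 4** *Let $\mu$ be either the empirical distribution of $N$ records or the distribution $f^o$ of a forecaster. A* projection *of $\mu$ is a law $\hat P$ with*
$$\|\hat P^o-\mu\|\le\inf_{P'}\|P'^o-\mu\|+N^{-1/2},$$
*where the infimum is over all laws.*

The norm is that of a weighted $\ell^2$ space, so we can choose $\hat P$ measurably from a countable dense family. The definition uses no information about the number of jumps. For this reason, the relevant modulus restricts only one of its two laws:
$$\omega_N(\mathcal P)=\sup\{W(P,P'):P\in\mathcal P,\ P'\text{ any law},\ \|P^o-P'^o\|\le3N^{-1/4}\}.$$

**Lemma 5** *In both problems of Section 3.3, the worst-case error of the projection is at most $\omega_N(\mathcal P)+N^{-1/2}$.*

**Proof** We have $\|\hat P^o-P^o\|\le2\|\mu-P^o\|+N^{-1/2}$. For the empirical distribution, $\mathbb E\|\mu-P^o\|^2\le1/N$. Hence $\|\mu-P^o\|\le N^{-1/4}$ except with probability at most $N^{-1/2}$. For a forecaster, Lemma 1 gives $\|\mu-P^o\|\le2\,\mathrm{TV}(f^o,P^o)\le N^{-1/4}$. ■

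### 4.2 Main Results

The first result is a stability inequality that holds for every pair of laws.

**Theorem 6** *For all laws $P,P'$ and all integers $m\ge1$,*
$$W(P,P')\le C\,\mathbb E_P\log\Big(1+\frac{J^2}{m^2}\Big)+(2Vm)^{Cm}\,\|P^o-P'^o\|,$$
*where $C$ depends only on $\lambda$.*

The next two theorems hold for both $R_N$ and $R_N^*$. In every case the projection attains the upper bound.

**Theorem 7**

1. *Let $q,\Lambda>0$. Over the laws with $\mathbb E_PJ^q\le\Lambda$, the minimax risk has exact order $\varepsilon_N^{\min(q,2)}$.*
2. *Let $B_2<\infty$. If $\sum_rB_r^{-1/2}<\infty$, the minimax risk over $\mathcal P(B)$ has exact order $\varepsilon_N^2$. If $\sum_rB_r^{-1/2}=\infty$, it is $o(\varepsilon_N^2)$.*

**Theorem 8** *Let $B_r=\Lambda r^{1/\alpha}$ with $\Lambda>0$ and $\alpha>1/2$, and put $\theta=1/\min(\alpha,2\alpha-1)$. The minimax risk over $\mathcal P(B)$ lies between*
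$$\exp\big(-C(\log N)^{1/(1+\theta)}\big)\quad\text{and}\quad\exp\big(-c(\log N)^{1/(1+\theta)}\big).$$

### 4.3 Discussion

The usual generator is the *roll-out*. On a finite time grid, it samples each value from $f$, feeds it back as an observation, and holds it until the next grid point. To compare it with the projection, put $m_N=\lceil2/\varepsilon_N\rceil$. Stirling's formula gives
$$\mathbb P(\nu>m_N)\le\frac{\lambda^{m_N+1}}{(m_N+1)!}\le\frac1{4N}.\tag{1}$$

**Proposition 9** *Under $P$, let the path jump once, from 1 to 2, at a uniform time. There is a forecaster with $\mathcal E_P(f)\le1/N$ whose roll-out has Wasserstein error at least $c\,\varepsilon_N$ on every grid, including independent random grids.*

**Proof** Let $f$ be optimal for the first $m_N$ observations and repeat the last observed value afterwards. Its excess loss is at most $2\,\mathbb P(\nu>m_N)$.

The first $m_N$ grid points cut $[0,1)$ into at most $m_N+1$ intervals. The roll-out postpones a uniform jump time to the end of its interval. The time spent in state 1 is 1-Lipschitz, and its mean increases by half the sum of the squared interval lengths. This is at least $1/(2m_N+2)$. ■

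This forecaster already takes values in the simplex, so projecting its individual outputs changes nothing. By Theorem 8, projecting it onto path laws makes the error smaller than every power of $\varepsilon_N$.

**Remark 10** *The plateau is caused by sparse observation. Given $N$ complete paths, round those with at most $k$ jumps to a grid of $n$ cells and replace the others by $\mathbf 1$. At most $(nV+1)^k$ paths can result, so their empirical measure has expected error at most*
$$k/n+P(J>k)+\big((nV+1)^k/N\big)^{1/2}.$$
*Optimising gives $O(\varepsilon_N^q)$ for every $q>0$, and $\exp(-c(\log N)^{\alpha/(1+\alpha)})$ for every $\alpha>0$.*

## 5. Upper Bounds

We split a Lipschitz function of the path into contributions from dyadic scales. At each scale we approximate the contribution by a polynomial, and we bound the error by another polynomial. The second polynomial is what allows $P'$ to be arbitrary.

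### 5.1 Setting

Fix laws $P,P'$ and put $\delta=\|P^o-P'^o\|$. At level $j$, let $n=2^j$ and let $I_1,\dots,I_n$ be the dyadic cells. Draw $U_i$ uniformly from $I_i$, independently of each other and of $X$, and set
$$Y^{(j)}=(X_{U_1},\dots,X_{U_n}).$$
Expectations of functions on $A^n$ always refer to $Y^{(j)}$.

For $y\in A^n$, let $x[y]$ be the path equal to $y_i$ on $I_i$. With $y_0=1$, call $i\in\{1,\dots,n\}$ a *change* if $y_i\ne y_{i-1}$, and let $s(y)$ be the number of changes. Then $s(Y^{(j)})\le\min(J,n)$. Define
$$\Delta_j=\sup\{|\mathbb E_Pg-\mathbb E_{P'}g|: g:A^n\to\mathbb R,\ |g|\le s\}.$$

A function on $A^n$ has *degree* at most $p$ if it is a sum of functions that each depend on at most $p$ coordinates. For example, $s$ has degree at most 2.

**Lemma 11** *If $g$ has degree at most $p$, where $p\ge1$, then $|\mathbb E_Pg-\mathbb E_{P'}g|\le(CVn)^{3p}\|g\|_\infty\,\delta$.*

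**Proof** Let $y^T$ agree with $y$ on $T$ and equal 1 elsewhere. Möbius inversion gives
$$g=\sum_{|S|\le p}g_S,\qquad g_S(y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(y^T).$$
Each $g_S$ depends only on $y_S$ and is bounded by $2^p\|g\|_\infty$.

For nonempty $S$ and $b\in A^S$, let $Z\in\mathcal Z_j$ consist of the records with values $b$ and exactly $|S|$ times, one in each $I_i$ with $i\in S$. Then
$$P(Y^{(j)}_S=b)=e^\lambda(n/\lambda)^{|S|}P^o(Z).$$
Moreover $|P^o(Z)-P'^o(Z)|\le\sqrt{2n}\,\delta$. There are at most $(2Vn)^p$ pairs $(S,b)$, and summing over them proves the claim. ■

**Lemma 12** *For every $j_*\ge0$, with $n_*=2^{j_*}$,*
$$W(P,P')\le\sum_{j=0}^{j_*}2^{-j}\Delta_j+2\,\mathbb E_P\min(1,J/n_*)+CVn_*^2\,\delta .$$

**Proof** Let $F$ be 1-Lipschitz. For $j\ge1$ and $y\in A^{2^j}$, form $y'$ by keeping one entry of each pair $(y_{2i-1},y_{2i})$, chosen by independent fair coins. This operation takes the distribution of $Y^{(j)}$ to that of $Y^{(j-1)}$, and $d(x[y],x[y'])\le2^{-j}s(y)$. Put
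$$g_0(y)=F(x[y])-F(\mathbf 1),\qquad g_j(y)=2^j\big(F(x[y])-\mathbb E_{\rm coins}F(x[y'])\big).$$
Then $|g_j|\le s$, and under either law
$$\mathbb EF(x[Y^{(j_*)}])=F(\mathbf 1)+\sum_{j\le j_*}2^{-j}\,\mathbb Eg_j .$$

It remains to bound the discretisation errors $e_P$ and $e_{P'}$, where
$$e_P:=\mathbb E_P\,d(X,x[Y^{(j_*)}])=n_*\sum_i\int_{I_i}\int_{I_i}P(X_t\ne X_u)\,dt\,du\le\mathbb E_P\min(1,J/n_*).$$
Consider the event that a record has exactly two times, lying in one cell and carrying different values. Its probability is $e^{-\lambda}\lambda^2e_P/(2n_*)$, and it is a union of at most $V^2n_*$ classes of $\mathcal Z_{j_*}$. Cauchy–Schwarz therefore gives $|e_P-e_{P'}|\le CVn_*^2\delta$. ■

### 5.2 Finding the Jumps with Polynomials

**Lemma 13** *Let $1\le k\le M$ be integers and let $|g|\le s$. There is a function $\Pi_{k,M}g$ of degree at most $12\sqrt{kM}$ with the following properties.*

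1. *If $s(y)\le k$, then $\Pi_{k,M}g(y)=g(y)$.*
2. *If $s(y)\le M$, then $\Pi_{k,M}g(y)$ is a convex combination of values $g(z)$ with $s(z)\le\min(k,s(y))$.*
3. *If $s(y)>M$, then $|\Pi_{k,M}g(y)|\le k\,(4s(y)/M)^{6\sqrt{kM}}$.*

**Proof** Let $T_d$ be the Chebyshev polynomial of degree $d$. For $1\le l\le k$, set
$$d_l=\Big\lceil\frac{\pi}{2\arcsin\sqrt{l/M}}\Big\rceil,\qquad a_l=\frac1l\sin^2\frac{\pi}{2d_l},\qquad\chi_l(u)=\frac{1-T_{d_l}(1-2a_lu)}2 .$$
Then $d_l\le3\sqrt{M/l}$, so $\sum_ld_l\le6\sqrt{kM}$. Also $a_l\le1/M$. If $a_lu=\sin^2\phi$, then $\chi_l(u)=\sin^2(d_l\phi)$. Consequently
$$\chi_l(0)=0,\qquad\chi_l(l)=1,\qquad0\le\chi_l\le1\text{ on }[0,M].$$
In particular, $\chi_l(u)/u$ is a polynomial.

We build a list of pairs $(i,b)$ by a weighted branching procedure, starting from the empty list. The steps are indexed by $l=k,k-1,\dots,1$. Given the current list, let $u(y)$ count the changes of $y$ whose index is not listed. At step $l$:

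- for each unlisted $i$ and each $b\in A$, append $(i,b)$ with weight $\mathbb 1\{y_{i-1}\ne y_i=b\}\,\chi_l(u)/u$;
- leave the list unchanged with weight $1-\chi_l(u)$.

These weights sum to one and have degree at most $2d_l$ in $y$. A final list defines a word $z$, which starts from $z_0=1$, is set to $b$ at each listed $(i,b)$, and otherwise repeats its previous entry. Let $\Pi_{k,M}g(y)$ be the sum over all branches of $g(z)$ times the product of the weights. This has the stated degree.

On a branch of nonzero weight, only true changes are listed, so $s(z)\le\min(k,s(y))$. If $s(y)\le M$, all weights are nonnegative. This proves the second property.

Suppose $s(y)\le k$. On a branch of nonzero weight we have $u\le l$ before step $l$. Indeed, if $u=l$, then leaving the list unchanged has weight zero, so $u$ decreases. At the end $u=0$ and $z=y$, which proves the first property.

Finally, the absolute weights at step $l$ sum to
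$$|\chi_l(u)|+|1-\chi_l(u)|=\max\big(1,|T_{d_l}(1-2a_lu)|\big).$$
We have $|T_d|\le1$ on $[-1,1]$ and $|T_d(v)|\le(2|v|)^d$ outside it. For $s(y)>M$, the sum is therefore at most $(4s(y)/M)^{d_l}$. Multiplying over $l$ and using $|g(z)|\le k$ proves the third property. ■

**Proposition 14** *Let $k\ge1$ and $M\ge400k$ be integers, and let $D=\lceil9\sqrt{kM}\rceil$. At every level $j$, with $n=2^j$,*
$$\Delta_j\le8\,\mathbb E_P[\min(J,n);J>k]+16M\,\mathbb 1\{M<n\}\,\mathbb E_P[(8J/M)^D;J>k]+(CVn)^{8D}\delta .$$

**Proof** Note that $k<D\le M/2$. Given $|g|\le s$, define
$$\tilde g=\Pi_{2k,M}\,g,\qquad h=s-\Pi_{k,M}\,s,\qquad w=\mathbb 1\{M<n\}\,M\Big(\frac8M\Big)^D\prod_{i=0}^{D-1}(s-i).$$
All three have degree at most $2D$. Since $s$ takes nonnegative integer values, $w\ge0$. We claim that
$$|g-\tilde g|\le4h+4w\le(4s+8w)\,\mathbb 1\{s>k\}.\tag{2}$$

If $s\le k$, every term vanishes.

If $k<s\le M$, Lemma 13 gives $s-k\le h\le s$ and $|g-\tilde g|\le2s\,\mathbb 1\{s>2k\}\le4h$.

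If $s>M$, then $M<n$. Each factor $s-i$ is at least $s/2$, so $w\ge M(4s/M)^D\ge s$. Lemma 13 now gives $|g-\tilde g|\le2w$ and $-w/2\le h\le s+w$. This proves (2).

Put $e=4h+4w$. By (2),
$$|\mathbb E_Pg-\mathbb E_{P'}g|\le2\,\mathbb E_Pe+|\mathbb E_Pe-\mathbb E_{P'}e|+|\mathbb E_P\tilde g-\mathbb E_{P'}\tilde g|.$$
Both $e$ and $\tilde g$ are bounded by $Cn(8n)^D$, so Lemma 11 controls the last two terms. For the first, use the right-hand side of (2), together with $s\le\min(J,n)$ and $w\le\mathbb 1\{M<n\}M(8s/M)^D$. ■

### 5.3 Proving the Stability Inequality

**Proof of Theorem 6** Apply Lemma 12 with $m^2/2<n_*\le m^2$.

At a level with $n\le20m$, every function has degree at most $n$. Lemma 11 gives $\Delta_j\le(2Vm)^{Cm}\delta$.

At a level with $20m<n\le m^2$, apply Proposition 14 with $k=\lfloor m^2/n\rfloor$ and $M=n$. Then $M\ge400k$ and $D\le9m$, so
$$2^{-j}\Delta_j\le8\,\mathbb E_P\big[\min(1,J/n);\,J>m^2/n\big]+2^{-j}(2Vm)^{Cm}\delta.\tag{3}$$
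For fixed $J\ge1$, we sum $\min(1,J/n)$ over dyadic $n>\max(20m,m^2/J)$. The sum is at most $2J^2/m^2$ if $J\le m$, and at most $2+\log_2(J/m)$ otherwise. In both cases it is at most $C\log(1+J^2/m^2)$. The same bound holds for $\min(1,J/n_*)$, because $J\le J^2$. ■

For $\delta\le3N^{-1/4}$, choose $m=\lfloor c/\varepsilon_N\rfloor$ with $c$ small enough that
$$(2Vm)^{Cm}\delta\le N^{-1/8}.\tag{4}$$
For $0<q\le2$ and $u\ge0$ we have $\log(1+u^2)\le(2/q)u^q$. Theorem 6 and Lemma 5 thus prove all upper bounds in Theorem 7 except the last one.

### 5.4 Proving the Improvement Under Carleman's Condition

Assume $\sum_rB_r^{-1/2}=\infty$. Since $B$ is nondecreasing, every $B_r$ is then finite.

**Lemma 15** *Consider a sequence of pairs $(P,P')$ with $P\in\mathcal P(B)$, and of levels $j$, such that $(Vn)^r\delta\to0$ for every fixed $r$. Then $\Delta_j\to0$.*

**Proof** Suppose not. Along a subsequence there are functions $|g|\le s$ with $|\mathbb E_Pg-\mathbb E_{P'}g|\ge\eta>0$. Fix an integer $k>2B_2^2/\eta$ and let $\tilde g=\Pi_{k,k}\,g$. This function has degree at most $12k$, equals $g$ on $\{s\le k\}$, and satisfies $|\tilde g|\le C_k(1+s)^{6k}$.

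Let $\mu,\mu'$ be the distributions of $s$ under $P,P'$. Define a signed measure on the nonnegative integers by
$$\sigma(u)=\mathbb E_P[\tilde g;s=u]-\mathbb E_{P'}[\tilde g;s=u].$$
Apply Lemma 11 to $s^r$ and to $\tilde gs^r$. It shows that every moment of $\mu-\mu'$ and of $\sigma$ tends to zero. The $r$-th moment of $\mu$ is at most $B_r^r$. Hence every moment of $\mu$, $\mu'$ and $|\sigma|$ is bounded along the sequence.

Pass to a further subsequence along which $\mu,\mu',\sigma$ converge pointwise, to limits $\mu_\infty,\mu_\infty',\sigma_\infty$. Their moments converge as well, by uniform integrability. Theorem 3 gives $\mu_\infty=\mu_\infty'$. Thus $\sigma_\infty$ has vanishing moments, and
$$|\sigma_\infty(u)|\le2C_k(1+u)^{6k}\mu_\infty(u).$$

For $r\ge1$, the $r$-th moment of $|\sigma_\infty|$ is therefore at most $C_k'B_{r+6k}^{r+6k}$. These bounds still satisfy Carleman's condition. To see this, put $b_r=B_{r+6k}^{-1/2}$. The terms with $b_r\ge2^{-r}$ have infinite sum, and for them $b_r^{1+6k/r}\ge2^{-6k}b_r$. The positive and negative parts of $\sigma_\infty$ have equal moments, so they coincide by Theorem 3. Hence $\sigma_\infty=0$.

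Finally,
$$|\mathbb E_Pg-\mathbb E_{P'}g|\le\Big|\sum_{u\le k}\sigma(u)\Big|+\frac{\mathbb E_Ps^2+\mathbb E_{P'}s^2}{k}.$$
The upper limit of the right-hand side is at most $2B_2^2/k<\eta$, a contradiction. ■

**Proof of the last claim of Theorem 7** Take $m$ as in (4), fix $K\ge1$, and apply Lemma 12 with $m^3/2<n_*\le m^3$. By the proof of Theorem 6, in particular (3), the levels with $n\le m^2/K$ contribute at most
$$\frac{16}{m^2}\,\mathbb E_P[J^2;J>K]+2N^{-1/8}\le\frac{16B_3^3}{Km^2}+2N^{-1/8}.$$
The remaining levels contribute at most $(2K/m^2)\max_j\Delta_j$. By Lemma 15 this is $o(m^{-2})$, uniformly over the pairs defining $\omega_N$. The other terms in Lemma 12 are $O(m^{-3})$. Hence $\limsup_Nm^2\omega_N\le16B_3^3/K$. Let $K\to\infty$ and apply Lemma 5. ■

### 5.5 Proving the Upper Bound in Theorem 8

**Proof** Let $\ell$ be large and set $k=\lceil e^4B_{\lceil\ell\rceil}\rceil\le C\ell^{1/\alpha}$. Markov's inequality gives $P(J>k)\le e^{-4\ell}$.

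Put $\kappa=\max(1,1/(2\alpha-1))$ and $M=\lceil C_1k^\kappa\rceil$. With $D$ as in Proposition 14,
$$D\le10\sqrt{kM}\le10\,C_1^{-1/(2\kappa)}M^{\min(1,\alpha)}.$$
For a sufficiently large constant $C_1$, we thus have $M\ge400k$ and $M\ge8B_{2D}$. Moreover $D\le Ck^{(1+\kappa)/2}\le C\ell^\theta$.

By Cauchy–Schwarz, the two expectations in Proposition 14 are at most $B_2e^{-2\ell}$ and $e^{-2\ell}$. Since $M$ is polynomial in $\ell$, Lemma 12 with $e^\ell\le n_*<2e^\ell$ gives
$$W(P,P')\le Ce^{-\ell}+(CVe^\ell)^{C\ell^\theta}\delta .$$
For $\delta\le3N^{-1/4}$, take $\ell=c(\log N)^{1/(1+\theta)}$ with $c$ small, and apply Lemma 5. ■

## 6. Lower Bounds

### 6.1 Setting

By Lemma 2, it suffices to construct two distant laws whose records are within $1/(4N)$ in total variation.

Divide $[1/2,1)$ into $n$ equal cells. Identify $y\in\{1,2\}^n$ with the path equal to 1 on $[0,1/2)$ and to $y_i$ on the $i$-th cell. The distance between two such paths is their Hamming distance divided by $2n$. If $|y|$ counts the entries equal to 2, then $J\le2|y|$. By (1), the condition on the records holds whenever the two laws have equal marginals on every set of at most $m_N$ cells.

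We twice use the following construction. Suppose that $\sum_av_a=0$ and that the $L_a$ are laws. For $\gamma>0$ with $\gamma\sum_a|v_a|\le1$, put
$$P^\pm=\gamma\sum_av_a^\pm L_a+\Big(1-\gamma\sum_av_a^\pm\Big)\delta_{\mathbf 1},\tag{5}$$
where $v_a^\pm$ are the positive and negative parts. Then $P^+-P^-=\gamma\sum_av_aL_a$.

### 6.2 Moments of Order at Most Two

**Proof of the lower bound in Theorem 7 for $q\le2$** Let $m=m_N$ and $n=100m$. By Carathéodory's theorem, some distribution on $\{1,2\}^n$ has the same marginals of order at most $m$ as the uniform distribution and is supported on at most
$$\sum_{i\le m}\binom ni\le(100e)^m\le e^{6m}$$
words. By Hoeffding's inequality, a uniform word is within Hamming distance $n/4$ of this support with probability at most $e^{6m-n/8}\le1/2$. Testing with the distance to the support shows that the two laws are at least $1/16$ apart.

Give each law weight $\gamma=\min(1,\Lambda(2n)^{-q})$ and put the remaining mass on $\mathbf 1$. The resulting laws satisfy the moment bound, have equal marginals of order at most $m$, and are at distance at least $\gamma/16\ge c\,\varepsilon_N^q$. ■

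### 6.3 The Plateau

**Proof of the remaining lower bounds in Theorem 7** Assume $\sum_rB_r^{-1/2}<\infty$. Replacing $B_r$ by $\min(B_r,r^4)$ shrinks the class and preserves convergence, so we may assume that all $B_r$ are finite. Choose positive numbers $(b_i)_{i\ge0}$ with $\sum_ib_i\le1/2$ and $b_i=4B_i^{-1/2}$ for all large $i$.

Let $m=m_N$, $H=2m+1$ and $n=H^2$. Let $d_i$ be the largest odd integer not exceeding $1+b_iH$, so that $d_i\ge b_iH/2$. The function
$$\varphi_i(a)=\frac{\sin(d_i\arcsin(a/H))}{d_i\,a/H}$$
is a polynomial of degree $d_i-1$. It satisfies $\varphi_i(0)=1$, and
$$|\varphi_i(a)|\le\min\Big(1,\frac2{b_i|a|}\Big)\qquad\text{for }|a|\le H.$$
All but finitely many $\varphi_i$ equal 1. Hence $\varphi=\prod_i\varphi_i^2$ is a polynomial, and its degree is at most $2H\sum_ib_i\le H$.

For integers $|a|\le H$, set
$$v_a=(-1)^a\,\frac{\binom{2H}{H+a}}{\binom{2H}H}\,\varphi(a).$$
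A finite difference of order $2H$ annihilates every polynomial of smaller degree. Since $H+2m<2H$,
$$\sum_av_a\,\pi(a^2)=0\quad\text{for every polynomial $\pi$ of degree at most }m.\tag{6}$$
The bounds on the $\varphi_i$ give $\sum_a|v_a|\le C$ and, for $r\ge1$,
$$\sum_a|v_a|(2a^2)^r\le\sum_{a\ne0}\frac4{b_0^2a^2}\prod_{i=1}^r\frac8{b_i^2}\le CB_r^r.\tag{7}$$
Here $C$ is independent of $r$ and $m$, because $8/b_i^2\le B_i$ for all but finitely many $i$.

Let $L_a$ be uniform on the words with $|y|=a^2$, and form (5) with $\gamma=1/C$. By (7), both laws lie in $\mathcal P(B)$. Under the uniform distribution on $\{|y|=k\}$, the probability of a pattern on at most $m$ cells is a polynomial in $k$ of degree at most $m$. By (6), the two laws therefore have equal marginals on at most $m$ cells.

Finally, test with $F(x)=\min(d(x,\mathbf 1),1/(2n))$. Since $\sum_{a\ne0}v_a=-v_0=-1$,
$$W(P^+,P^-)\ge\frac\gamma{2n}\ge c\,\varepsilon_N^2 .$$

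This also proves the lower bound in part 1 for $q>2$. That class contains $\mathcal P(B)$ with $B_r=\Lambda^{1/q}$ for $r\le\lceil q\rceil$ and $B_r=\infty$ otherwise. ■

### 6.4 Beyond Carleman's Threshold

Let $B$ and $\theta$ be as in Theorem 8. We now specify the signed measure through its generating function.

**Lemma 16** *Let $\ell$ be large and $m=\lceil\ell^\theta\rceil$. There are $1\ge c_1\ge\dots\ge c_m\ge1/m$ such that the coefficients of*
$$G(z)=\prod_{l=1}^m\Big(1+c_l\,\frac{1+z}{1-z}\Big)^{-2}=\sum_{k\ge0}v_kz^k$$
*satisfy $\sum_k|v_k|\le e^{C\ell}$ and $\sum_k|v_k|(2k)^r\le e^{C\ell}B_r^r$ for all $r\ge1$.*

**Proof** The inequality $(u/r)^r\le e^u$, with $u=(x/\Lambda)^\alpha$, gives
$$x^r\le\exp(Cx^\alpha)B_r^r\qquad(x\ge0).\tag{8}$$
If $\alpha\ge1$, take all $c_l=1$. Then $G(z)=((1-z)/2)^{2m}$, and (8) with $x=4m$ proves the claim.

Suppose $1/2<\alpha<1$. For a large constant $K$, set
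$$c_l=\min\big(1,(K\ell/l)^{1/(2\alpha)}\big),\qquad L=\sum_{l\le m}c_l\le C_\alpha K^{1/(2\alpha)}\ell^{1/\alpha},\qquad\eta=C_\alpha K^{-1/(2\alpha)},$$
where $C_\alpha$ depends only on $\alpha$. For $r\le m$ we have $rc_r\le L$ and $L/c_r^2\le\max(L,\eta r^{1/\alpha})$. Since $\theta>1$, we have $m>K\ell$ for large $\ell$, and hence $L/c_m^2\le\eta m^{1/\alpha}$. We claim that
$$k^r|v_k|\le\big(4e^8\max(L,\eta r^{1/\alpha})\big)^r\qquad(k,r\ge1).\tag{9}$$

*The case $r\le m$.* Write
$$\Phi(t)=G(e^{it})=\prod_l\big(1+ic_l\cot(t/2)\big)^{-2}.$$
Then $k^r|v_k|\le\sup_t|\Phi^{(r)}(t)|$. Fix $t\in(0,2\pi)$, and put
$$u=\cot(t/2),\qquad U=\sqrt{1+u^2},\qquad\rho=\min\Big(\frac1{4U},\frac r{LU^2}\Big).$$
On the complex disc $|t'-t|\le\rho$ we have $|\sin(t'/2)|\ge1/(2U)$. Therefore
$$|\cot(t'/2)-u|\le2\rho U^2\le U/2 .$$
Also $|1+ic_lu|\ge\max(1,c_lU)$. On this disc, the relative change of $1+ic_l\cot(t/2)$ is thus at most $\min(1/2,\,2c_l\rho U^2)$. Using $(1-x)^{-2}\le e^{4x}$ for $0\le x\le1/2$, we obtain
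$$|\Phi(t')|\le e^{8L\rho U^2}|\Phi(t)|\le e^{8r}\min\big(1,(c_rU)^{-2r}\big).$$
Cauchy's estimate now gives
$$|\Phi^{(r)}(t)|\le e^{8r}\max(4rU,LU^2)^r\min\big(1,(c_rU)^{-2r}\big)\le e^{8r}\max\Big(\frac{4r}{c_r},\frac L{c_r^2}\Big)^r.$$
Since $r/c_r\le L/c_r^2$, this proves (9).

*The case $r>m$.* Each factor of $G$ is the square of
$$1-\frac{c_l(1+z)}{(1+c_l)-(1-c_l)z}.$$
For $|z|\le1+c_m$, the denominator has modulus at least $c_l$, so this expression has modulus at most 4. Hence $|v_k|\le16^m(1+c_m)^{-k}\le16^re^{-kc_m/2}$, which gives $k^r|v_k|\le(16r/c_m)^r$. Moreover
$$\frac r{c_m}\le\frac rm\cdot\frac L{c_m^2}\le\eta r^{1/\alpha}.$$
This proves (9) in the second case.

Applying (9) with $r+2$ in place of $r$, we get, for $r\ge0$,
$$\sum_{k\ge1}|v_k|(2k)^r\le2^{r+1}\big(4e^8\max(L,\eta(r+2)^{1/\alpha})\big)^{r+2}.$$
Fix $K$ so large that $8e^83^{1/\alpha}\eta\le\Lambda/2$, and let $r\ge1$. If the maximum is its second entry, the right-hand side is at most $CB_r^r$. If it is $L$, the right-hand side is at most $e^{C\ell}B_r^r$, by (8) and $L^\alpha\le C\ell$. The case $r=0$, together with $|v_0|\le1$, bounds the total mass. ■

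**Proof of the lower bound in Theorem 8** Take $\ell=(\log4N)^{1/(1+\theta)}$ and $n=\lceil e^\ell\rceil$, with $m$ and $G$ as in Lemma 16. Note that $G(1)=0$ and $G(-1)=1$.

To sample from $L_k$, start from $\mathbf 1$ and, $k$ times independently, switch the state of a uniformly chosen cell between 1 and 2. Then $J\le2k$. Forming (5) with $\gamma=e^{-C\ell}$ gives two laws in $\mathcal P(B)$.

For a set $S$ of cells, let $\xi_S(y)=\prod_{i\in S}(-1)^{y_i-1}$. Its mean under $L_k$ is $(1-2|S|/n)^k$, so
$$\mathbb E_{P^+}\xi_S-\mathbb E_{P^-}\xi_S=\gamma\,G(1-2|S|/n).$$
When $S$ contains all cells, this difference is $\gamma$. The function $\xi_S/(4n)$ is 1-Lipschitz on the grid paths and extends to a 1-Lipschitz function on $\mathcal X$. Hence
$$W(P^+,P^-)\ge\gamma/(4n)\ge e^{-C\ell}.$$

For $1\le p\le n$ we have $1+c_l(n-p)/p\ge c_ln/p$, and so $|G(1-2p/n)|\le(pm/n)^{2m}$. A record reveals at most $\nu$ cells. Fourier inversion on these cells gives
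$$\mathrm{TV}\big((P^+)^o,(P^-)^o\big)\le\mathbb E\big[2^\nu(\nu m/n)^{2m}\big]\le(Cm^2/n)^{2m}\le e^{-\ell m}\le\frac1{4N}.$$
Here we used $\nu^{2m}\le(2m)!\,e^\nu$ and the fact that $m$ is polynomial in $\ell$. Lemma 2 completes the proof. ■

## 7. Processes Satisfying the Assumptions

### 7.1 Bounded and Random Jump Rates

If the jump intensity is bounded, then $J$ is stochastically dominated by a Poisson variable, so $\|J\|_r\le Cr$. The projection then has error at most $\exp(-c\sqrt{\log N})$. This includes Markov and hidden Markov processes with bounded rates, and it allows the rates to depend arbitrarily on the past.

Suppose instead that $J$ is Poisson with a random mean, as in a heterogeneous population. A gamma-distributed mean again gives $\|J\|_r\le Cr$. For a log-normal mean, $\|J\|_r$ grows exponentially and Carleman's sum converges. The corresponding moment class lies on the plateau, although all of its moments are finite.

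### 7.2 Jump Processes in a Convex Set

**Corollary 17** *Let $Q\subset\mathbb R^p$ be compact and convex, with at least two points. Consider step processes in $Q$ with a fixed starting point, and the distance $\int_0^1|x_t-z_t|_2\,dt$. Theorems 7 and 8 remain true for $R_N$.*

**Proof** The lower bounds use only two states. For the upper bounds, round the values to a net of $Q$ containing the starting point. Use mesh $\varepsilon_N^3$ for Theorem 7, and mesh $e^{-\ell}$ for Theorem 8, with $\ell$ as in Section 5.5. Rounding does not increase $J$ and moves each path by at most the mesh. Between rounded paths, the distance is at most $\operatorname{diam}(Q)\,d$.

The net has $V$ points, with $\log V=O(\log\log N)$ and $\log V=O(\ell)$ respectively. The empirical part of Lemma 5 does not depend on $V$. For these values of $V$, condition (4), the hypothesis of Lemma 15, and the last step of Section 5.5 all hold after decreasing $c$. ■

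## 8. Conclusion

A forecaster trained on sparse observations can be turned into a minimax optimal generator by projecting it onto the convex set of path laws. A second moment of the number of jumps already gives error $\varepsilon_N^2$, whereas a roll-out can have error $\varepsilon_N$. Further moment bounds help exactly when they satisfy Carleman's condition.

The horizon and the observation rate are fixed throughout, and we have not analysed the cost of computing the projection. The lower bounds concern whole moment classes, so additional structure can give faster rates. It also remains to find the precise rate when Carleman's sum only just diverges, for example at $\alpha=1/2$.
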